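\documentclass{amsart}
\usepackage{algpseudocode}

\newtheorem{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\def\F{\mathbb{F}}
\def\bu{\mathbf{u}}

\begin{document}

\title[Reciprocal square roots at constant amortized cost]{Correctly Rounded Reciprocal Square Roots at Constant Amortized Cost in Programs with Bounded Registers and Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Newton's method gives a correctly rounded reciprocal square root in precision $p$ with $O(\log p)$ fused multiply-adds (FMAs), so $T$ of them cost $O(T\log p)$. We show that the logarithm can be made additive, even when every radicand depends on the previous root. Take a straight-line program with a fixed number of registers and $T$ correctly rounded operations, which may include divisions, square roots and reciprocal square roots. We construct a branch-free program of $O(T+\log p)$ FMAs that reproduces its results bit for bit, on every input for which its values stay bounded and its divisors and radicands stay bounded away from zero. If division is available, $O(T+\log\log p)$ operations suffice. With no limit on the registers we obtain $O(T\sqrt{\log p}+\log p)$ FMAs. We assume radix 2, rounding to nearest, no underflow or overflow, and large $p$, and we use stored constants that depend on the program and on $p$.
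\end{abstract}


\maketitle

A machine without a fast square root has to build one from multiplications and additions. Borges \cite{Borges} showed how the FMA makes the last Newton step for $1/\sqrt{x}$ almost exact, and applied this to a square root free method. Borges, Jeannerod and Muller \cite{BJM} then obtained correct rounding in a precision-independent way. The corresponding final steps for division and square root are due to Markstein \cite{Markstein}. All of these steps have constant cost once an estimate with a fixed fraction of the $p$ bits is known. The estimate is the expensive part, since it takes about $\log_2p$ Newton iterations.

Reciprocal square roots seldom occur singly. They appear at every time step of an orbit computation and at every normalization in an iterative method. It is therefore natural to ask what the missing instruction costs a whole program. For division there is a classical answer: carry numerators and denominators separately and divide at the end. Square roots cannot be postponed in this way, because $T$ nested roots generate an extension of degree up to $2^T$. We know of no published general bound better than the $O(T\log p)$ obtained by treating them one at a time. This is why the arithmetic-geometric mean (AGM), which has $O(\log p)$ steps, is charged $O(\log^2p)$ rational operations in \cite{BB88}. In this paper we replace the product $T\log p$ by a sum, for programs with a bounded number of registers whose values stay in a bounded range.

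We run the program at $O(\log\log p)$ different precisions at once. A run at low precision advances by a long block of instructions in a single step. It needs just one number from the run below it to identify all the square roots in the block. Its only costly work is repeated squaring, and one multiplication does the squaring for all the runs together.

Several ingredients are borrowed. Reading a polynomial value from the digits of a large integer, and powering by one division, come from work of Bshouty, Mansour, Schieber and Tiwari (see \cite{BMST,LZ}). Newton steps of decreasing order were used for division circuits by Reif and Tate \cite{RT}. Packing several computations together by the Chinese remainder theorem is familiar from cryptography \cite{SV}, and correction sweeps that trail one another are used for differential equations in \cite{CMO}.

\section{Mathematical Preliminaries}

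Let $\F$ be the set of radix 2 floating-point numbers with precision $p$ and unbounded exponent. Rounding is to nearest with ties to even, and $\bu=2^{-p}$. Additions and multiplications count as FMAs. Following \cite{Borges}, a result is {\em weakly rounded} if its relative error is at most $\bu+O(\bu^2)$.

A {\em program} is a fixed list of instructions acting on $w$ registers, which initially hold the input. Each instruction overwrites one register, either with a constant or with the result of applying one of
$$
+,\quad -,\quad \times,\quad \mathrm{fma},\quad /,\quad \sqrt{\ \cdot\ },\quad 1/\sqrt{\ \cdot\ }
$$
to registers. In the {\em floating-point run} every operation is correctly rounded, and in the {\em exact run} nothing is rounded. For $H\ge2$, a run is {\em $H$-bounded} if all its values, including inputs and constants, have modulus at most $H$, all divisors have modulus at least $1/H$, and all radicands are at least $1/H$.

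\begin{theorem}\label{main}
Fix $w$ and $H$, and let $p$ be sufficiently large. For every program with $w$ registers and $T$ instructions there is a straight-line program of $O(T+\log p)$ FMAs that produces every value of its floating-point run, on every input for which that run is $H$-bounded. If floating-point division may also be used, $O(T+\log\log p)$ operations suffice.
\end{theorem}

\begin{theorem}\label{wide}
Fix only $H$, and let $p$ be sufficiently large. For programs with any number of registers, every $H$-bounded floating-point run can be reproduced in the same way with $O(T\sqrt{\log p}+\log p)$ FMAs.
\end{theorem}

The implied constants and the threshold for $p$ depend only on the fixed parameters. The new program may use any number of registers. Its constants lie in $\F$ and depend on $p$, $H$ and the given program, but not on the input.

\subsection{Perturbations}

Each instruction is Lipschitz in a fixed complex neighborhood of the operands allowed in an $H$-bounded run. By induction, there is a constant $C=C(H)\ge2$ with the following property. Take two runs of the same $r\ge1$ instructions, using principal square roots, one of which is $H$-bounded. Suppose that their inputs, and the errors committed at each instruction, differ by complex numbers of modulus at most $\eta\le C^{-r}$. Then corresponding values $v,\tilde v$ satisfy
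\begin{equation}\label{perturb}
|\tilde v-v|\le \frac{C^r\eta}{4H}.
\end{equation}
We only use this for $r=O(\log p)$, when the loss is $O(\log p)$ bits.

\subsection{Long numbers}

A {\em long number} is a fixed-point number with $O(p)$ bits in a prescribed format. We store it as $O(1)$ digits in base $\beta=2^{\lfloor p/3\rfloor}$, with a signed leading digit.

Adding and then subtracting $3\cdot2^{p-2}$ rounds a floating-point number of modulus at most $2^{p-2}$ to a nearest integer. If $m$ is an integer with $|m|\le2^{p-3}$ and $1\le2^j\le\beta$, then applying this to $(m+\frac12)2^{-j}-\frac12$ gives $\lfloor m2^{-j}\rfloor$. Hence carries can be propagated without branching. With the schoolbook methods, each of the following takes $O(1)$ FMAs: addition, multiplication, truncation at a prescribed position, and comparison with result 0 or 1. So does reduction modulo a stored integer, by multiplying by a stored reciprocal and making one correction.

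A bounded floating-point number is converted to a long number, to any $O(p)$ bits, by repeatedly removing its nearest integer and multiplying by $\beta$. A positive long number that lies in $\F$ is converted back exactly by adding its digits from the top.

\section{Computing many square roots together}

Most of our work concerns short exact runs.

\begin{proposition}\label{short}
Fix $w$, $H$ and $J$, and let $p$ be sufficiently large. Consider a program with $w$ registers, real constants, and $T\le J\log_2p$ instructions. Given a long number input whose exact run is $H$-bounded, all values of that run can be computed to within $2^{-Jp}$ with $O(\log p)$ FMAs, or with $O(T+\log\log p)$ FMAs and divisions.
\end{proposition}

We prove this in Sections \ref{poly}--\ref{count}, and then deduce the theorems.

\subsection{Evaluating polynomials by squaring}\label{poly}

\begin{lemma}\label{digits}
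Fix $q$. Let $D\ge2$ be a power of two and let $n\ge1$ satisfy $D^{q+2}n=O(p)$. Let $x_1,\dots,x_q$ be multiples of $2^{-n}$ of modulus at most $2^n$. With $O(1)$ FMAs one can form an integer $A$ such that $A^D$ has $O(D^{q+1}n)$ bits and the following holds. For any prescribed real polynomial $P$ of total degree at most $D$, with coefficients of modulus at most $2^D$, a further $O(1)$ FMAs compute $P(x)$ to within $2^{-n}$ from $A^D$.
\end{lemma}

\begin{proof}
Put $m_i=2^nx_i$. Choose an integer $s=O(Dn)$ with $(1+q4^n)^D\le2^{s-n-1}$, and let $Z=2^{2s+D+4}$. Define
$$
A=1+\sum_{i=1}^q m_iZ^{(D+1)^{i-1}},\qquad\text{so that}\qquad
A^D=\sum_{|\alpha|\le D}\mu_\alpha m^\alpha Z^{\langle\alpha\rangle}.
$$
Here the $\mu_\alpha$ are multinomial coefficients. The exponents $\langle\alpha\rangle=\sum\alpha_i(D+1)^{i-1}$ are distinct and less than $E=(D+1)^q$, and $\sum\mu_\alpha|m^\alpha|\le2^{s-n-1}$.

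Let $c_\alpha$ be an integer nearest to $2^{s-n|\alpha|}P_\alpha/\mu_\alpha$, where $P_\alpha$ is the coefficient of $x^\alpha$. Multiply $A^D$ by the stored integer $\sum c_\alpha Z^{E-\langle\alpha\rangle}$. As a polynomial in $Z$, the product has coefficients of modulus at most $Z/8$, so any one of them can be extracted by two roundings. The coefficient of $Z^E$ is $\sum c_\alpha\mu_\alpha m^\alpha$, which is within $2^{s-n-2}$ of $2^sP(x)$.
\end{proof}

What remains is the $\log_2D$ squarings that turn $A$ into $A^D$. These can be shared. Suppose that we need $L=O(\log p)$ {\em slots}, where slot $i$ must hold signed integers of $N_i$ bits and $\sum N_i=O(p)$. Assign a different one of the first $L$ primes to each slot, and let $\mathcal M_i$ be its least power exceeding $2^{N_i+1}$. Then $\mathcal M=\prod\mathcal M_i$ has $O(p)$ bits. Store integers $I_i$ congruent to 1 modulo $\mathcal M_i$ and to 0 modulo the other factors. We maintain a single residue $X$ modulo $\mathcal M$, with three operations:
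\begin{align*}
&\text{load $A$ into slot $i$:}&&X\leftarrow X+I_i(A-X)\bmod\mathcal M,\\
&\text{tick:}&&X\leftarrow X^2\bmod\mathcal M,\\
&\text{read slot $i$:}&&\text{take the balanced residue of $X$ modulo $\mathcal M_i$.}
\end{align*}
Each costs $O(1)$ FMAs. If $A^D$ fits in slot $i$, we can read it there $\log_2D$ ticks after loading $A$, whatever has happened in the other slots.

When division is available the slots are unnecessary. Let $Y$ be a prescribed power of two, with $O(D^{q+1}n)$ bits, such that $Y\ge8|A|^D$. The integer nearest to $Y^D/(Y-A)$ is $(Y^D-A^D)/(Y-A)$, and the distance is at most $1/7$. This integer determines $A^D$. One floating-point division and $O(1)$ Newton steps give $1/(1-A/Y)$ to the required $O(D^{q+2}n)$ bits. Thus $A^D$ costs $O(1)$ operations.

\subsection{A high order step for a block of instructions}\label{block}

We first remove the divisions from the exact program. Write each value as $x/y$ with $\frac12\le y\le\frac32$. Sums and products are formed as usual, the reciprocal is $xy/x^2$, and the square root is $\sqrt{xy}/y$. In an $H$-bounded run each new denominator $y$ lies in a fixed compact subinterval of $(0,\infty)$. Choose a polynomial $\phi$ with $|y\phi(y)-1|\le\frac12$ on that interval, and multiply numerator and denominator by $\phi(y)$.

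This gives a program that uses only constants, $+$, $\times$ and square roots. Its length, its number of registers and its bound have grown by constant factors. We keep the letters $w$ and $H$ for the new program, and we double $H$ so that slightly perturbed inputs also have $H$-bounded runs.

Consider a {\em block} $B$ of at most $b$ consecutive instructions, started from a state $z\in\mathbb C^w$. A {\em branch} $\sigma$ is a run of $B$ with a choice of sign at each square root. There are at most $2^b$ branches, counted with multiplicity. Put $\rho=2H$. If $\|z\|_\infty\le t$ and $t\ge\rho$, then every value on every branch has modulus at most $t^{2^b}$. Set
$$
R=\rho^{2^b},\qquad M=4R^2,\qquad\theta=M^{-b-1},\qquad\Lambda_b=\theta^{-2^b},
$$
and note that $\log\Lambda_b=O(8^b)$. If $s_{1,\sigma},s_{2,\sigma},\dots$ are the square roots taken on the branch $\sigma$, its {\em signature} is
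$$
h_\sigma=\sum_jM^{-j}s_{j,\sigma}.
$$

Denote the branch of principal roots by $*$, and write $h=h_*$. Call $z$ {\em admissible} if $\|z\|_\infty\le\rho$ and all radicands on the branch $*$ have real part at least $1/\rho$. In that case $|h_\sigma|\le1$ for every $\sigma$. Moreover, if $\sigma$ first departs from $*$ at the $j$th root, then $s_{j,\sigma}=-s_{j,*}$ and so
\begin{equation}\label{sep}
|h-h_\sigma|\ge M^{-j}\left(\frac2R-\frac{2R}{M-1}\right)\ge\theta.
\end{equation}
A single approximate number therefore identifies the principal branch.

The sum or product, over all branches, of a fixed real polynomial in the values of the run is a real polynomial in $z$. To see this, pair the branches that differ only in the last root $s$. Each pair gives an expression that is even in $s$, so $s^2$ can be replaced by its radicand. Now repeat with the previous root. In particular $F(z,\xi)=\prod_\sigma(\xi-h_\sigma)$ is a real polynomial. By \eqref{sep}, the function
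$$
g=\prod_{\sigma\ne*}\frac1{h-h_\sigma}=\frac1{F_\xi(z,h)}
$$
is holomorphic near each admissible $z$, and $|g(z)|\le\Lambda_b$.

Let $f$ be a real linear combination of the values in the block, with the moduli of its coefficients summing to at most 1. It may be a register of the final state, or the signature of a smaller block inside $B$. For an integer $d\ge2$ define
\begin{equation}\label{UV}
U_f=\gamma^d\sum_\sigma f_\sigma\prod_{\tau\ne\sigma}(\xi-h_\tau)^d,\qquad
V=\gamma^d\sum_\sigma\prod_{\tau\ne\sigma}(\xi-h_\tau)^d.
\end{equation}
The quotient $U_f/V$ averages $f$ over the branches with weights proportional to $(\xi-h_\sigma)^{-d}$, as in inverse iteration. The factor $\gamma^d$ serves only to keep $V$ near 1.

\begin{lemma}\label{step}
$U_f$ and $V$ are real polynomials in the $w+2$ variables $z,\xi,\gamma$. They have degree at most $\Delta=5d4^b$ and coefficients of modulus at most $\rho^\Delta$. Suppose that $z$ is admissible and
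$$
|\xi-h|\le\eta\le\eta_0,\qquad|\gamma-g|\le\eta_0,\qquad\eta_0\le\min(\Lambda_b^{-4},d^{-2}).
$$
Then
$$
|U_f/V-f_*|\le\Lambda_b\eta^{d/2}\qquad\text{and}\qquad V=1+O(d\sqrt{\eta_0}).
$$
\end{lemma}

\begin{proof}
The product $\prod_{\tau\ne\sigma}(\xi-h_\tau)$ equals $(F(z,\xi)-F(z,h_\sigma))/(\xi-h_\sigma)$, which is a polynomial in $z$, $\xi$ and $h_\sigma$. Hence $U_f$ and $V$ are polynomials. When all variables have modulus at most $t$, with $t\ge\rho$, both are bounded by
$$
t^d\,2^b\,t^{2^b}\bigl(2t^{2^b}\bigr)^{d2^b}\le t^\Delta.
$$
Cauchy's estimates give the bounds on the degree and the coefficients.

Let $W=\prod_{\tau\ne*}(\xi-h_\tau)$. Then $|W|\le3^{2^b}$, and \eqref{sep} gives $|gW-1|\le2^{b+1}\eta/\theta$. Therefore
$$
|\gamma W-1|\le2\Lambda_b\eta_0\le\sqrt{\eta_0}.
$$
The principal term of $V$ is $(\gamma W)^d$. The ratio of any other term to it has modulus
$$
\left|\frac{\xi-h}{\xi-h_\sigma}\right|^d\le\left(\frac{2\eta}{\theta}\right)^d\le\eta^{d/2}.
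$$
These moduli sum to at most $2^b\eta^{d/2}\le\sqrt{\eta_0}\le\frac12$, which proves the estimate for $V$. Finally $|f_\sigma|\le R$, so $|U_f/V-f_*|\le2^{b+2}R\eta^{d/2}\le\Lambda_b\eta^{d/2}$.
\end{proof}

It is essential that the number of variables in Lemma \ref{step} does not grow with the length of the block.

\subsection{The pipeline}\label{pipe}

Let $Q$ be a large integer, to be chosen in terms of $w$ and $H$. Let $N=2^\ell$ be the least power of two that is at least $2^{Q+1}Jp$. Put $e_0=\ell-\lfloor\ell/\sqrt Q\rfloor$. As long as $e_i\ge Q$, let $b_i$ be the largest power of two not exceeding $e_i/Q$, and put $e_{i+1}=e_i-b_i$. Let $L$ be the first index with $e_L<Q$, and define
$$
k_i=2^{\ell-e_i},\qquad\text{so that}\qquad k_{i+1}=2^{b_i}k_i\quad\text{and}\quad k_L\ge2Jp.
$$
Each $b_{i+1}$ is $b_i$ or $b_i/2$, the last one is $b_{L-1}=1$, and no value occurs more than $Q$ times. Hence
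\begin{equation}\label{sums}
\sum b_i\le\ell,\qquad\sum\frac1{b_i}\le2Q,\qquad L=O(\log\ell).
\end{equation}
Put $\Lambda=\Lambda_{b_0}$. Since $8^{b_0}\le N^{3/Q}$, for $Q>9$ we have
\begin{equation}\label{room}
\log\Lambda=o(k_0)\qquad\text{and}\qquad\ell=o(k_0).
\end{equation}

Cut the program into $O(1)$ segments of at most $b_0$ instructions, and consider one segment, of length $r$. We run it in $L$ {\em lanes}, numbered from 0. Lane $i$ divides it into consecutive blocks of length $b_i$, the last possibly shorter. Each block of lane $i$ is thus made of one or two blocks of lane $i+1$. Lane $i$ receives the signatures of its own blocks to $k_i$ bits and delivers those of the next lane to $k_{i+1}$ bits. It uses
$$
d_i=2^{b_i+4}\qquad\text{and}\qquad n_i=3k_{i+1}
$$
as its order in \eqref{UV} and as its number of fractional bits.

To avoid dividing by $V$, we keep each number in a lane as a fraction $x/y$ of two long numbers, with
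\begin{equation}\label{den}
|y-1|\le1/N.
\end{equation}
Substitute fractions $x_j/y_j$ for the $w+2$ variables of \eqref{UV}, and multiply by $\prod y_j^\Delta$. This gives polynomials $U_f^\sharp$ and $V^\sharp$ in $q=2w+4$ variables, with the same quotient as before. There is an integer $\kappa$, depending only on $w$ and $H$, such that they meet the degree and coefficient conditions of Lemma \ref{digits} with $D_i=2^{\kappa b_i}$.

\begin{algorithm} The task of lane $i$ on a block $B$
\hrule
\begin{algorithmic}
\State {Take $z$ from the previous task of lane $i$, or truncate the segment's input.}
\State {Take $\xi\approx h$ from lane $i-1$, or from the starting values if $i=0$.}
\State {Take $\gamma\approx g$ from the starting values.}
\State {Form the integer $A$ of Lemma \ref{digits} and load it into slot $i$.}
\State {After $\kappa b_i$ ticks, read $A^{D_i}$ and extract $y\approx V^\sharp$.}
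\For {each final register $f$ of $B$, and each signature $f$ that lane $i+1$ needs in $B$}
\State {Extract $x\approx U_f^\sharp$.}
\State {Return the pair $x(2-y)$, $y(2-y)$, truncated to $n_i$ fractional bits.}
\EndFor
\end{algorithmic}
\hrule
\label{task}
\end{algorithm}

All lanes share the same ticks. Number the blocks of each lane $j=0,1,\dots$, and start block $j$ of lane $i$ at tick
\begin{equation}\label{time}
\kappa(b_0+\dots+b_{i-1})+\kappa jb_i.
\end{equation}
Between ticks, we finish all tasks that are due before starting new ones. The previous block of lane $i$ finishes at exactly the time \eqref{time}. The block $j'$ of lane $i-1$ that contains block $j$ finishes at tick $\kappa(b_0+\dots+b_{i-1})+\kappa j'b_{i-1}$, and $j'b_{i-1}\le jb_i$. So every task has its data when it starts. The schedule does not depend on the input.

\subsection{Starting values}\label{start}

We need $h$ for the single block of lane 0, and $g$ for every block of every lane, all to within $2^{-k_0}$. Let $\psi$ be one of these quantities, regarded as a function of the input of the segment. Let $\Omega\subset[-H,H]^w$ be the set of real inputs whose exact run is $H$-bounded, and put $\delta=C^{-r}$. By \eqref{perturb} and \eqref{room}, $\psi$ is holomorphic and bounded by $2^{k_0}$ on the complex $\delta$-neighborhood of $\Omega$ in the maximum norm. We approximate it by a polynomial, using a standard cutoff (see \cite[Chapter 1]{Hormander}).

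Put $m=3k_0$. Let $\chi$ be the indicator function of the real $\delta/4$-neighborhood of $\Omega$, convolved $m$ times with the uniform probability density on $[-\delta/(4m),\delta/(4m)]^w$. Then $\chi=1$ on $\Omega$, and $\chi$ vanishes outside the $\delta/2$-neighborhood. Its $j$th derivative in any one variable is bounded by $(4m/\delta)^j$ for $j\le m$. On its support, the corresponding derivative of $\psi$ is bounded by $2^{k_0}(2m/\delta)^j$. By the Leibniz rule, the $m$th derivative of $\chi\psi$ in any one variable is bounded by $2^{k_0}(6m/\delta)^m$.

Expand $\chi\psi$ in a Fourier series on $[-2H,2H]^w$. The coefficient at angular frequency $\omega\ne0$ is bounded by $2^{k_0}\bigl(6m/(\delta\|\omega\|_\infty)\bigr)^m$. Discarding the terms with $\|\omega\|_\infty>12m/\delta$ therefore costs
$$
O\bigl(2^{k_0-m}(m/\delta)^w\bigr)=o(2^{-k_0}).
$$
Replace each remaining exponential by a Taylor polynomial of sufficiently large degree $O(m/\delta)$. We obtain a real polynomial with error $o(2^{-k_0})$ on $\Omega$. It has degree at most $D$ and coefficients bounded by $2^D$, for a power of two
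$$
D=O(k_0C^r)=O\bigl(N^{1/\sqrt Q+(\log_2C)/Q}\bigr).
$$

Its derivatives are bounded by $2^{O(D)}$ on the cube, so it is enough to know the input to $n=O(D)$ bits. For large $Q$ we have $D^{w+2}n=O(p)$, and Lemma \ref{digits} applies. One power $A^D$ serves for every $\psi$, after which each starting value costs $O(1)$ FMAs. We truncate these values to $2k_0$ fractional bits and give them denominator 1.

\subsection{Error Analysis}

We claim that every task in lane $i$ preserves \eqref{den} and returns each $f$ to within $2^{-2k_{i+1}}$ of $f_*(z)$, where $z$ is the state that the task actually received. We use induction, first on the lane and then on the block.

The earlier tasks of lane $i$, followed by the principal branch of the current block, form a run with errors of at most $2^{-2k_{i+1}}$ at the input and at the ends of blocks. By \eqref{perturb} and \eqref{room}, all its values are within $2^{-k_{i+1}-1}$ of the true values. In particular $z$ is admissible. The same reasoning in lane $i-1$, or Section \ref{start} when $i=0$, shows that $\xi$ is within $2^{-k_i}$ of the true signature. Hence
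$$
|\xi-h(z)|\le2^{-k_i}+2^{-k_{i+1}}\le2^{-k_i/2}.
$$
Cauchy's estimate for $g$, on the polydisc of radius $C^{-r}$ about the true starting state of the block, gives
$$
|\gamma-g(z)|\le2^{-k_0}+O(\Lambda C^r2^{-k_{i+1}})\le2^{-k_0/2}.
$$
By \eqref{room}, Lemma \ref{step} applies with $\eta=2^{-k_i/2}$ and $\eta_0=2^{-k_0/2}$. It yields
$$
|U_f^\sharp/V^\sharp-f_*(z)|\le\Lambda2^{-4k_{i+1}}.
$$

The lemma and \eqref{den} also give $V^\sharp=1+O(D_i/N)$. If $Q\ge3\kappa$ then $D_i\le N^{1/3}$, so the new denominator is
$$
y(2-y)=1-(1-y)^2=1+O(N^{-4/3}).
$$
This restores \eqref{den}, even after truncation. Because the denominators are near 1, the extractions and truncations change the quotient by only $O(2^{-3k_{i+1}})$. The claim follows.

The last lane has blocks of length one. It therefore delivers every value of the segment, as a fraction, to within $2^{-k_L}\le2^{-2Jp}$.

\subsection{Operation count}\label{count}

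The lengths of the numbers used in lane $i$ are bounded by a constant times
$$
D_i^{q+2}n_i=3N\,2^{(\kappa(q+2)+1)b_i-e_i}\le3N\,2^{-e_i/2},
$$
provided that $Q\ge2\kappa(q+2)+2$. The $e_i$ are distinct positive integers, so these bounds sum to $O(p)$. Thus Lemma \ref{digits} applies in every lane, and all the slots fit into one long number. We have imposed finitely many lower bounds on $Q$, each depending only on $w$ and $H$, and we now fix $Q$ to satisfy them.

By \eqref{sums}, the number of tasks is $\sum\lceil r/b_i\rceil=O(r+\log\ell)$. Each costs $O(1)$ FMAs, apart from the ticks. By \eqref{sums} and \eqref{time} there are $O(\ell)$ ticks. The starting values need $O(\ell)$ more squarings.

It remains to turn $O(r)$ fractions into long numbers. Their denominators, including those introduced at the start of Section \ref{block}, lie in $[\frac13,2]$. We use Montgomery's simultaneous inversion \cite{Montgomery}: form the partial products, invert the last one, and multiply back. The full product lies between $2^{-O(r)}$ and $2^{O(r)}$. Newton's reciprocal iteration, started from the reciprocal of the upper bound, therefore takes $O(r+\ell)$ steps, and $O(r)$ guard bits suffice.

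A segment thus costs $O(\log p)$ FMAs. With division, each power and each quotient costs $O(1)$ operations and there are no ticks, so a segment costs $O(r+\log\log p)$. There are $O(1)$ segments, and by \eqref{perturb} their errors are amplified by at most $p^{O(1)}$. This proves Proposition \ref{short}. \qed

\subsection{Recovering the correctly rounded results}\label{replay}

We use Markstein's theorem on division (see \cite{Markstein} and \cite[Chapter 4]{FPHB}). Let $x,t\in\F$, let $y$ be the correctly rounded value of $1/t$, and let $v$ be a faithful rounding of $x/t$. Then $\mathrm{fma}(\mathrm{fma}(-t,v,x),y,v)$ is the correctly rounded value of $x/t$.

\begin{proof}[Proof of Theorem \ref{main}]
Cut the given program into pieces of at most $\lceil\log_2p\rceil$ instructions. Suppose that we know the floating-point state at the start of a piece, and convert it to long numbers with error at most $\bu$. By \eqref{perturb}, the exact run from this state is $2H$-bounded and stays within $p^{O(1)}\bu$ of the floating-point run throughout the piece.

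In the exact program write $x/t$ as $x\cdot(1/t)$ and $\sqrt t$ as $t\cdot t^{-1/2}$, and apply Proposition \ref{short}. This predicts, to within $2^{-p/2}$, the reciprocal of every divisor and the reciprocal square root of every radicand that the floating-point run will meet in this piece.

Now execute the piece. Let $t\in\F$ be a divisor or radicand. Since $1/H\le|t|\le H$, it converts exactly to a long number. Starting from the prediction, $O(1)$ division free Newton steps on long numbers give $1/t$, $\sqrt t$ or $t^{-1/2}$ to within $2^{-4p}$.

This is enough to round correctly. A nearby midpoint $\mu$ between consecutive elements of $\F$ has an odd significand of $p+1$ bits. Hence none of $t\mu-1$, $\mu^2-t$ and $t\mu^2-1$ is zero. Each is an integer multiple of $2^{-3p-O(1)}$, so the exact result is at least $2^{-3p-O(1)}$ away from $\mu$. The approximation and the exact result therefore round to the same number. Only $O(1)$ signs and binades are possible. We round for each of them and select the right result using comparisons with value 0 or 1.

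For a quotient $x/t$ we now have the correctly rounded reciprocal $y$. Begin with the rounded product of $x$ and $y$, and apply Markstein's correction twice. The first application rounds a number whose relative error is $O(\bu^2)$, so its result is faithful. The second gives the correctly rounded quotient.

Each instruction thus costs $O(1)$ FMAs, and we arrive at the true floating-point state for the next piece. Summing over the pieces gives both bounds.
\end{proof}

The predictions are renewed from the true state at the start of each piece. This is why the theorem needs no assumption about the long-term stability of the program.

\subsection{Programs with many registers}

\begin{proof}[Proof of Theorem \ref{wide}]
Only the predictions in Section \ref{replay} depended on the number of registers. We recompute them for a piece of $r=O(\ell)$ instructions, with $N=2^\ell$ as in Section \ref{pipe} and $J=1$. The piece touches only $O(r)$ registers. Using $1/t=t\,((t^2)^{-1/2})^2$, we may assume that its only nonpolynomial operation is the reciprocal square root.

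Let $k_0$ be the least power of two that is at least $\ell^2$. A preliminary run, with $O(\log\ell)$ Newton steps per root, gives all values to $k_0$ bits. Define $e_0$ by $k_0=2^{\ell-e_0}$, and continue as in Section \ref{pipe}, but with
$$
b_i=\min\bigl(\lceil\sqrt\ell\,\rceil,\lfloor e_i/Q\rfloor\bigr).
$$
There are now $O(\sqrt\ell)$ lanes.

Lane $i$ executes every instruction separately, with $3k_{i+1}$ fractional bits. At a radicand $t$, it takes the value $y$ of that root from the previous lane (or the preliminary run) and evaluates
$$
y\sum_{j<d}\binom{2j}{j}\left(\frac{1-ty^2}{4}\right)^j,\qquad d=2^{b_i+3}.
$$
Inductively $|1-ty^2|\le2^{-k_i/2}$, so this truncated binomial series is within $O(2^{-4k_{i+1}})$ of $t^{-1/2}$. By \eqref{perturb}, the whole lane is then accurate to $k_{i+1}$ bits.

The polynomial has two variables and meets the conditions of Lemma \ref{digits} with $D=2^{\kappa b_i}$, for a constant $\kappa$. For large $Q$ the slots fit into one long number, as in Section \ref{count}. Divide time into periods of $\kappa\lceil\sqrt\ell\,\rceil$ ticks, and let lane $i$ treat its $j$th root in period $i+j$. There are $O((r+\sqrt\ell)\sqrt\ell)$ ticks and $O(r\sqrt\ell)$ other operations. Summing over the pieces proves the theorem.
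\end{proof}

\subsection{An application to the AGM}

\begin{corollary}
Fix a compact interval in $(0,1)$, and let $p$ be sufficiently large. For every modulus $x\in\F$ in that interval, one straight-line program of $O(\log p)$ FMAs, with stored constants, returns weakly rounded values of the complete elliptic integrals $K(x)$ and $E(x)$.
\end{corollary}

\begin{proof}
Start with $a=1$, $b=\sqrt{1-x^2}$, $c=x$ and $t=s=x^2/2$, and iterate
$$
a'=\frac{a+b}2,\quad b'=\sqrt{ab},\quad c'=\frac{c^2}{4a'},\quad t'=\frac{tc^2}{8a'^2},\quad s'=s+t'.
$$
After $j$ steps we have $t=2^{j-1}c^2$. By the formulas of Gauss and Legendre \cite[Chapter 1]{BB87}, $\pi/(2a)\to K(x)$ and $\pi(1-s)/(2a)\to E(x)$. The convergence is quadratic, uniformly on the interval, so $\log_2p+O(1)$ steps give errors below $2^{-2p}$. The exact run uses a fixed number of registers and is $H$-bounded for a fixed $H$. Apply Proposition \ref{short} with a sufficiently large $J$, and round once.
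\end{proof}

\section{Conclusions}

For a straight-line program with a fixed number of registers and an $H$-bounded run, doing without division and square root costs a constant factor and a single additive $O(\log p)$, and changes no bit of the results. Once such a program has $\log p$ instructions, its correctly rounded reciprocal square roots have constant amortized cost.

These are asymptotic upper bounds. The constants are large, we have made no numerical experiments, and we claim no speedup in the standard IEEE formats. We do not know whether the factor $\sqrt{\log p}$ in Theorem \ref{wide} can be removed. We also do not know whether Theorem \ref{main} has an analogue in exact rational arithmetic, since Lemma \ref{digits} depends on rounding.

\end{document}
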